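\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sol}{sol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ph}{\varphi_{\mathcal{H}}}
\newcommand{\PP}{(\mathrm{P})}
\newcommand{\DD}{(\mathrm{D}_{\mathcal{H}})}

\begin{document}

\title{Relaxed Lagrangian duality in convex infinite optimization:
a short proof of reverse strong duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\HH$-reverse strong duality
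theorem of Dinh, Goberna, L\'opez and Volle for convex programs with
infinitely many constraints on a locally convex space. One hyperplane,
separating an epigraph from an interval of the vertical axis, produces an
optimal solution, closes the duality gap, and gives the bound that describes
the optimal set. Neither subdifferentials nor a calculus of recession
functions is needed.
\end{abstract}

\section{Introduction}

In two papers on convex infinite optimization, \cite{DGLV1} and
\cite{DGLV2}, Dinh, Goberna, L\'opez and Volle studied a Lagrangian duality
in which the supports of the multipliers are restricted in advance. The
primal problem is
\begin{equation}
\PP\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\quad t\in T,
\end{equation}
where $f$ and the $f_t$ are proper convex functions on a locally convex
Hausdorff space $X$. Each non-empty family $\HH$ of non-empty finite subsets
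of $T$ determines a dual problem
\begin{equation}
\DD\qquad \sup_{H\in\HH,\ \mu\in\R_+^H}\ \inf_{x\in X}
\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},
\end{equation}
in which $0\times(+\infty)=0$. The family $\mathcal F(T)$ of all such subsets
yields the Lagrangian-Haar dual.

Reverse strong duality is the equality $\min\PP=\sup\DD$: there is no gap,
and the primal value is attained. For $\HH=\mathcal F(T)$, theorems of this
kind were given by Karney \cite[Theorem 3.2]{Karney} in $\R^n$, and by
Goberna, L\'opez and Volle \cite[Theorem 3.3]{GLV} in locally convex spaces.
The main theorem of \cite{DGLV2}, Theorem 3.1 there, treats families $\HH$
that cover $T$, and also describes the optimal set. Its proof identifies that
set with the subdifferential at the origin of a function $\ph$ on $X^*$. It
then computes the polar of $\dom\ph$ from the support-function formula and
the sum rule for recession functions. The conclusion is drawn from a
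subdifferentiability theorem of Moussaoui and Volle \cite[Theorem III.3]{MV},
quoted as \cite[Lemma 3.4]{DGLV2}, which carries most of the difficulty.

We prove the same theorem without these intermediate results. The devices we
use are classical. Separating an epigraph and excluding vertical hyperplanes
is the usual way to obtain multipliers. For the finite-dimensional theory,
including the decomposition of an optimal set into a compact set and a
subspace, see \cite[Sections 23 and 27]{Rock70} and \cite[Section 4.4]{Bert}.
Deriving compactness of level sets from a bound on the conjugate goes back to
Moreau and Rockafellar (see \cite{Rock66}). The saving comes from the choice
of the set to be separated from $\epi\ph$: we take \emph{all} the points of
the vertical axis that lie outside its relative interior. We then do not need
to know beforehand that $\ph$ is finite or continuous at the origin, and one
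inequality gives both parts of the theorem.

Section 2 fixes the notation and states the textbook facts that we use.
Section 3 contains the proof, followed by two corollaries and an example.

\section{Preliminaries}

Let $X^*$ be the topological dual of $X$. For $\emptyset\ne A\subset X$ we put
\begin{align*}
A^\circ&:=\{x^*\in X^*:\langle x^*,x\rangle\le 1,\ \forall x\in A\},\\
A^-&:=\{x^*\in X^*:\langle x^*,x\rangle\le 0,\ \forall x\in A\},
\end{align*}
and $A^\perp:=A^-\cap(-A^-)$. For subsets of $X^*$, these sets are taken in
$X$. Throughout, $X^*$ carries the Mackey topology $\tau(X^*,X)$. A base of
neighborhoods of $0_{X^*}$ is formed by the polars $K^\circ$ of the non-empty
weakly compact absolutely convex sets $K\subset X$.

We write $\Gamma(X)$ for the set of proper, convex, lower semicontinuous
functions on $X$, and $\delta_A$ for the indicator function of $A$. The
symbols $\dom h$, $\epi h$, $[h\le r]$ and $h^*$ denote the domain, the
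epigraph, a sublevel set and the Fenchel conjugate of $h$.

The recession cone $[h_\infty\le0]$ of $h\in\Gamma(X)$ consists of the
vectors $d$ such that $(d,0)$ is a recession direction of $\epi h$. This
means that $h(x+\lambda d)\le h(x)$ for all $x\in\dom h$ and $\lambda\ge0$.
For any $x_0\in X$,
\begin{equation}\label{ray}
h\text{ is bounded above on }x_0+\R_+d\quad\Longrightarrow\quad
d\in[h_\infty\le0].
\end{equation}
Indeed, lower semicontinuity and convexity give
\[
h(x+\lambda d)\le\liminf_{n\to\infty}
h\Big(\big(1-\tfrac1n\big)x+\tfrac1n(x_0+n\lambda d)\Big)\le h(x).
\]

\subsection{Classical tools}

The proof of the theorem uses only the following results (see
\cite[Chapters II and IV]{Sch} and \cite[Sections 1.1 and 2.3]{Zal}).

\begin{itemize}
\item[(A)] \emph{Separation.} Let $C$ and $J$ be non-empty convex subsets of
a topological vector space. If the interior of $C$ is non-empty and does not
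meet $J$, then some continuous linear functional $\ell\ne0$ satisfies
$\sup_C\ell\le\inf_J\ell$.

\item[(B)] \emph{Mackey-Arens and Hahn-Banach.} Every continuous linear
functional on a linear subspace of $X^*$ has the form
$\langle\cdot,x\rangle$ with $x\in X$. Every non-empty closed affine subset
of $X^*$ is the intersection of the sets
$\{x^*:\langle x^*,x\rangle=\beta\}$, with $x\in X$ and $\beta\in\R$, that
contain it.

\item[(C)] \emph{Bipolar theorem.} If $A\subset X$ is weakly closed, convex
and contains the origin, then $A^{\circ\circ}=A$.

\item[(D)] \emph{Fenchel-Moreau.} If $h\in\Gamma(X)$, then $h^{**}=h$.
\end{itemize}

\subsection{Relaxed Lagrange duality}

Let $E:=\bigcap_{t\in T}[f_t\le0]$ and $F:=f+\delta_E$, so that
$\inf\PP=\inf_XF$. The optimal set of $\PP$ is denoted by $\sol\PP$.
Following \cite{DGLV1}, we set
\[
L_{H,\mu}:=f+\sum_{t\in H}\mu_tf_t,\qquad
\ph:=\inf_{H\in\HH,\ \mu\in\R_+^H}(L_{H,\mu})^*.
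\]
Since $L_{H,\mu}\le F$, we have the weak duality relation
\begin{equation}\label{weak}
-\ph(0_{X^*})=\sup\DD\le\inf\PP.
\end{equation}
The family $\HH$ is \emph{covering} if its union is $T$. It is
\emph{directed} if any two of its members are contained in a common member.

\section{$\HH$-reverse strong duality}

We keep the standing assumptions of \cite[Section 3]{DGLV2}: the functions
$f$ and $f_t$, $t\in T$, belong to $\Gamma(X)$, and there is a point
$x_0\in E\cap\dom f$. The recession cone of the problem is
\[
\PP_\infty:=[f_\infty\le0]\cap\bigcap_{t\in T}[(f_t)_\infty\le0].
\]
We begin with two identities. They occur in \cite[Lemma 5.2]{DGLV1} and in
the proof of \cite[Theorem 3.1]{DGLV2}, respectively. We prove the first as
in \cite{DGLV1}, and read the second off from it.

\begin{lemma}\label{lem}
If $\HH$ is covering, then $\ph$ is proper,
\begin{equation}\label{conj}
F(x)=\sup_{x^*\in\dom\ph}\{\langle x^*,x\rangle-\ph(x^*)\},
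\quad\forall x\in X,
\end{equation}
and $(\dom\ph)^-=\PP_\infty$.
\end{lemma}

\noindent\textbf{Proof} We have $F=\sup_{H,\mu}L_{H,\mu}$: at a point of $E$
take $\mu=0$, and at any other point let the multiplier of one violated
constraint tend to $+\infty$. Each $L_{H,\mu}$ is finite at $x_0$ and so
belongs to $\Gamma(X)$. By (D), $F=\sup_{H,\mu}(L_{H,\mu})^{**}=(\ph)^*$.
This is \eqref{conj}, and $\ph$ is proper because $F(x_0)\in\R$.

By \eqref{ray}, applied to $f$ and to each $f_t$, a vector $d$ lies in
$\PP_\infty$ if and only if $F$ is bounded above on $x_0+\R_+d$. By
\eqref{conj}, this happens if and only if $\langle x^*,d\rangle\le0$ for all
$x^*\in\dom\ph$.\hfill$\square$

\begin{definition}[\cite{JL}]
A convex function $g$ on $X^*$ is $\tau(X^*,X)$-quasicontinuous if
$Y:=\aff(\dom g)$ is closed and has finite codimension, the interior of
$\dom g$ relative to $Y$ is non-empty, and $g|_Y$ is continuous on that
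interior.
\end{definition}

\begin{theorem}[$\HH$-reverse strong duality, {\cite[Theorem 3.1]{DGLV2}}]
\label{main}
Suppose that $\HH$ is covering, that $\ph$ is convex and
$\tau(X^*,X)$-quasicontinuous, and that $\PP_\infty$ is a linear subspace.
Then
\[
\min\PP=\sup\DD\in\R.
\]
Furthermore, $\PP_\infty$ has finite dimension, and $\sol\PP=C+\PP_\infty$
for some non-empty weakly compact convex set $C\subset X$.
\end{theorem}

\noindent\textbf{Proof} Put $M:=\PP_\infty=(\dom\ph)^-$ and
$Y:=\aff(\dom\ph)$. As $M$ is a subspace, $Y\subset M^\perp$. If
$\langle\cdot,x\rangle$ is constant on $Y$, then $x$ or $-x$ belongs to
$(\dom\ph)^-$, so $x\in M$ and the constant is $0$. Hence $Y=M^\perp$ by (B).
In particular, $M$ embeds in the dual of $X^*/Y$ and has finite dimension.

\medskip
\emph{The separation.} Let $G$ be the interior of $\epi\ph$ in the space
$Y\times\R$. It is non-empty because, by quasicontinuity, $\ph$ is bounded
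above on a non-empty open subset of $Y$. Define
\[
I:=\{\rho\in\R:(0_{X^*},\rho)\notin G\}.
\]
The set $I$ is an interval, since $G$ is stable under upward translations. It
contains every real $\rho<\ph(0_{X^*})$, and so it is non-empty. Applying (A)
and (B) to $\epi\ph$ and $\{0_{X^*}\}\times I$, we find
$(\bar x,s)\in X\times\R$ such that the functional
$\ell(x^*,r):=\langle x^*,\bar x\rangle-sr$ is not identically zero on
$Y\times\R$ and
\[
\langle x^*,\bar x\rangle-sr\le-s\rho,\quad
\forall (x^*,r)\in\epi\ph,\ \forall\rho\in I.
\]
Letting $r\to+\infty$ shows that $s\ge0$. If $s=0$, then
$\bar x\in(\dom\ph)^-=M$, and $\ell$ vanishes on $Y\times\R$, a
contradiction. We may therefore rescale so that $s=1$, and \eqref{conj} gives
\begin{equation}\label{key}
F(\bar x)\le-\rho,\quad\forall\rho\in I.
\end{equation}

\emph{The optimal value.} Let $\rho\uparrow\ph(0_{X^*})$ in \eqref{key}. With
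\eqref{weak}, we obtain
\[
F(\bar x)\le\sup\DD\le\inf\PP\le F(\bar x).
\]
The common value $v$ is real, since $-\infty<F(\bar x)=\inf\PP\le F(x_0)$.
This proves the first assertion.

\medskip
\emph{The optimal set.} Let $S:=\sol\PP=[F\le v]$. By \eqref{conj}, $S$ is
weakly closed and convex, and $S+M=S$. The number $\rho=1-v$ violates
\eqref{key}, so $(0_{X^*},1-v)\in G$. Thus there is a non-empty weakly
compact absolutely convex set $K\subset X$ such that $\ph\le1-v$ on
$K^\circ\cap Y=(K+M)^\circ$. By \eqref{conj},
\[
\langle x^*,x\rangle\le F(x)+\ph(x^*)\le1,\quad
\forall x\in S,\ \forall x^*\in(K+M)^\circ.
\]
The convex set $K+M$ is weakly closed, being the sum of a weakly compact set
and a weakly closed one. So (C) yields $S\subset K+M$. Since $S+M=S$, it
follows that $S=(S\cap K)+M$, and we take $C:=S\cap K$.\hfill$\square$

\begin{remark}
The usual approach through $\partial\ph(0_{X^*})$ first places the origin in
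the relative interior of $\dom\ph$ by a separation in $X^*$. It then obtains
a subgradient by a second separation in $X^*\times\R$, and finally translates
subgradients into solutions. In the proof above, $I$ is allowed to be the
whole line, so the possibility $\sup\DD=-\infty$ requires no separate
argument. The fact that the origin is relatively interior to $\dom\ph$ comes
out of \eqref{key} as a consequence.
\end{remark}

The finite codimension of $Y$ served only to bound the dimension of
$\PP_\infty$. The same argument therefore proves a little more.

\begin{corollary}[Arbitrary codimension]\label{codim}
Let $\HH$ be covering, and suppose that:\newline
$\mathrm{(a)}$ $\ph$ is convex and $Y:=\aff(\dom\ph)$ is closed,\newline
$\mathrm{(b)}$ $\ph$ is bounded above on a non-empty relatively open subset
of $Y$,\newline
$\mathrm{(c)}$ $\PP_\infty$ is a linear subspace.\newline
Then $\min\PP=\sup\DD\in\R$, and $\sol\PP=C+\PP_\infty$ with $C$ non-empty,
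weakly compact and convex.
\end{corollary}

\noindent\textbf{Proof} Repeat the proof of Theorem \ref{main}, omitting the
sentence on the dimension of $M$.\hfill$\square$

\begin{corollary}[Semi-infinite programs]\label{sip}
Let $X=\R^n$, let $\HH$ be covering and directed, and let $\PP_\infty$ be a
linear subspace. Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\noindent\textbf{Proof} Let $L$ and $L'$ be two of the functions $L_{H,\mu}$,
and let $0<\theta<1$. As $\HH$ is directed, $\theta L+(1-\theta)L'$ is again
one of them. Its conjugate at $\theta x^*+(1-\theta)y^*$ is at most
$\theta L^*(x^*)+(1-\theta)(L')^*(y^*)$. Hence $\ph$ is convex. A proper
convex function on $\R^n$ is quasicontinuous
\cite[Theorems 6.2 and 10.1]{Rock70}, so Theorem \ref{main}
applies.\hfill$\square$

\begin{remark}
For $\HH=\mathcal F(T)$, the duality equality in Corollary \ref{sip} is
Karney's theorem (see \cite[Remark 3.2]{DGLV2}). Goberna and Volle \cite{GV}
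have pointed out that its original proof rests on a limiting formula that can
fail, and that it is recovered from \cite{DGLV2}.
\end{remark}

\begin{example}
Take $X=\ell^2$, $T=\N=\{1,2,\dots\}$, $\HH=\{\{1,\dots,m\}:m\in\N\}$, and
\[
f(x)=\frac12\sum_{k\ge1}x_{2k}^2,\qquad f_k(x)=\frac1k-x_{2k},\quad k\in\N.
\]
Here the Mackey topology is the norm topology, and $\ph$ is convex because
$\HH$ is directed. Its domain is the closed subspace $Y$ of sequences
supported on the even integers. On $Y$ we have
$\ph\le f^*=\frac12\|\cdot\|^2$, and $\PP_\infty=Y^\perp$. Since $Y$ has
infinite codimension, $\ph$ is not quasicontinuous, but Corollary \ref{codim}
applies. Directly,
\[
\min\PP=\frac{\pi^2}{12}
=\sup_{m\in\N}\ \frac12\sum_{k=1}^m\frac1{k^2}=\sup\DD,
\]
and $\sol\PP=\{x\in\ell^2:x_{2k}=1/k,\ \forall k\in\N\}$ is a translate of
$Y^\perp$. The dual value is not attained.
\end{example}

\end{document}
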